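\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Why the lexicographically optimal completion respects \\
acyclic preferences of equal intensity: \\ A simpler proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\small ``\emph{It is widely agreed that the number of rank reversals is an
important consideration when choosing a weight vector.}''}\footnote{Source:
\citet[Section~1]{FurtadoJohnson2026}.}

\begin{abstract}
\noindent
Suppose that the known entries of a pairwise comparison matrix come from a
weakly connected directed acyclic graph whose arcs all have the same intensity
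$\alpha>1$. By a theorem of Csat\'o, the lexicographically optimal completion,
followed by the eigenvector or the logarithmic least squares method, ranks the
endpoints of every arc correctly. We give a simpler proof of this theorem. The
original argument builds an auxiliary matrix from the directed walks of the
graph and examines which triads can occur in it. We write $\alpha$ everywhere
above the diagonal instead, after a topological sort. The auxiliary matrix then
depends only on $\alpha$ and the number of items, and the analysis of its triads
reduces to the identity $\alpha\cdot\alpha/\alpha=\alpha$.

\medskip\noindent
\emph{Keywords}: directed acyclic graph; lexicographically optimal completion;
ordinal violation; pairwise comparison matrix; triad inconsistency

\medskip\noindent
\textbf{\emph{MSC} class}: 90B50, 91B08

\medskip\noindent
\textbf{\emph{JEL} classification number}: C44, D71
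\end{abstract}

\section{Introduction} \label{Sec1}

Many decision-making methods turn pairwise comparisons into weights, usually by
the eigenvector method \citep{Saaty1977} or the logarithmic least squares method
\citep{CrawfordWilliams1985}. When some comparisons are unavailable, they can
first be filled in so as to make the matrix as consistent as possible
\citep{BozokiFulopRonyai2010}.

The resulting weights may contradict the comparisons that were actually made.
\citet{CsatoRonyai2016} show that the standard incomplete versions of both
methods have this defect, even if the preferences are acyclic and equally
intense. For such preferences, \citet[Theorem~1]{Csato2024} proves that the
defect disappears under the lexicographically optimal completion of
\citet{AgostonCsato2024}. The recent survey of
\citet[Section~4.1]{CsatoBozoki2026} refers to that paper for the result, and we
know of no other proof.

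The present note simplifies the step that \citet{Csato2024} identifies as the
key one: finding a completion in which no triad is more inconsistent than the
common intensity $\alpha$. The original completion records, for each pair of
items, whether a directed walk joins them, and its verification relies on the
transitivity of this relation. Neither is needed, because a matrix that is
constant above the diagonal serves for all graphs on a given number of vertices.

The plan of the proof, to bound the triad inconsistencies by an auxiliary
completion and then compare two rows, remains that of \citet{Csato2024}. The
constant matrix is also known: \citet{KoczkodajSzwarc2014} study it under the
name $FPC$ in their critique of the eigenvalue-based inconsistency index. The
observation that the weights respect dominance between rows goes back at least
to \citet{SaatyVargas1984}, and \citet{Kulakowski2015} and
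\citet{KulakowskiEtAl2019} relate order preservation in complete matrices to the
most inconsistent triad. Our contribution is the use of the constant matrix as
the auxiliary completion.

Section~\ref{Sec2} collects the definitions, Section~\ref{Sec3} gives the proof
and compares it with the original, and Section~\ref{Sec4} concludes.

\section{Preliminaries} \label{Sec2}

The setting is that of \citet{Csato2024}. The set of items is
$N=\{1,\dots,n\}$.

\subsection{Complete matrices and their weights}

\begin{definition}
\emph{Pairwise comparison matrix}:
A positive $n\times n$ matrix $\mathbf{B}=[b_{ij}]$ with $b_{ij}b_{ji}=1$ for
all $i,j\in N$.
\end{definition}

\begin{definition}
\emph{Eigenvector method} \citep{Saaty1977}:
The weights form the positive (Perron) eigenvector $\mathbf{w}$ of $\mathbf{B}$,
scaled to have sum one. With $\lambda_{\max}>0$ denoting its eigenvalue,
\begin{equation} \label{eq_EM}
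\lambda_{\max} w_i=\sum_{k=1}^n b_{ik}w_k \qquad \text{for all } i\in N.
\end{equation}
\end{definition}

\begin{definition}
\emph{Logarithmic least squares method} \citep{CrawfordWilliams1985}:
The weights minimise $\sum_{i,j}\left[\log b_{ij}-\log(w_i/w_j)\right]^2$ among
positive vectors with sum one. As shown there, this means that
\begin{equation} \label{eq_GM}
w_i=\gamma\Big(\prod_{k=1}^n b_{ik}\Big)^{1/n} \qquad \text{for all } i\in N,
\end{equation}
where $\gamma>0$ is a normalising constant.
\end{definition}

\subsection{Acyclic graphs and incomplete matrices}

A \emph{connected directed acyclic graph} (CDAG) is a directed graph $(N,E)$
that has no directed cycle and is connected when the directions are ignored.

\begin{definition}
\emph{CDAG-based incomplete pairwise comparison matrix}:
Given a CDAG $(N,E)$ and a number $\alpha>1$, this is the matrix
$\mathbf{A}=[a_{ij}]$ with ones on the diagonal, $a_{ij}=\alpha$ and
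$a_{ji}=1/\alpha$ for each arc $(i,j)\in E$, and all other entries missing.
\end{definition}

The vertices of an acyclic graph can be numbered so that $i<j$ for every arc
$(i,j)$. This is the standard \emph{topological sort}. Some vertex has no
incoming arc, since otherwise following arcs backwards would close a cycle; put
this vertex first, delete it, and repeat.

\subsection{Triads and the optimal completion}

A \emph{completion} of $\mathbf{A}$ is a pairwise comparison matrix that agrees
with all known entries of $\mathbf{A}$. A \emph{triad} is a set of three
distinct items.

\begin{definition}
\emph{Triad inconsistency}:
In a pairwise comparison matrix $\mathbf{B}$, the inconsistency of the triad
$\{i,j,k\}$ is
\[
TI_{ijk}(\mathbf{B})=
\max\left\{\frac{b_{ij}b_{jk}}{b_{ik}},\ \frac{b_{ik}}{b_{ij}b_{jk}}\right\}.
\]
\end{definition}

The two fractions equal $b_{ij}b_{jk}b_{ki}$ and $b_{ik}b_{kj}b_{ji}$, the
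products around the triangle in its two directions. Hence $TI_{ijk}$ does not
depend on the order of $i,j,k$.

\begin{definition}
\emph{Lexicographically optimal completion} \citep{AgostonCsato2024}:
For each completion of $\mathbf{A}$, list the inconsistencies of all triads from
the largest to the smallest. A completion is \emph{lexicographically optimal} if
its list is lexicographically minimal.
\end{definition}

In particular, such a completion minimises the first element of the list, the
largest triad inconsistency. If $n\le 2$, there are no triads, and all
statements about them below hold vacuously.

\subsection{The required property}

\begin{definition}
\emph{Ordinal violation}:
A weight vector $\mathbf{w}$ has an \emph{ordinal violation} with respect to
$\mathbf{A}$ if some known entry satisfies either $a_{ij}>1$ and $w_i\le w_j$,
or $a_{ij}=1$ and $w_i\ne w_j$.
\end{definition}

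In a CDAG-based matrix, the entries greater than one correspond to the arcs, and
ones occur only on the diagonal. Thus there is no ordinal violation exactly when
$w_i>w_j$ for every arc $(i,j)$.

\section{The main result} \label{Sec3}

\begin{theorem}[{\citealp[Theorem~1]{Csato2024}}] \label{Theo1}
Let $\mathbf{B}$ be a lexicographically optimal completion of a CDAG-based
incomplete pairwise comparison matrix $\mathbf{A}$, and let $\mathbf{w}$ be
obtained from $\mathbf{B}$ by the eigenvector or the logarithmic least squares
method. Then $\mathbf{w}$ has no ordinal violation with respect to $\mathbf{A}$.
\end{theorem}

\begin{proof}
Number the items so that $i<j$ for every arc $(i,j)$. The pairwise comparison
matrix $\mathbf{C}$ with $\alpha$ everywhere above the diagonal is then a
completion of $\mathbf{A}$, and each of its triads $i<j<k$ has inconsistency
$\alpha\cdot\alpha/\alpha=\alpha$. By optimality, every triad of $\mathbf{B}$
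has inconsistency at most $\alpha$.

Let $(i,j)$ be an arc, so that $b_{ij}=\alpha$. For $k\ne i,j$, the bound
$b_{ij}b_{jk}/b_{ik}\le\alpha$ reads $b_{ik}\ge b_{jk}$. For $k\in\{i,j\}$, we
have $b_{ik}=\alpha b_{jk}>b_{jk}$. Therefore
\[
\sum_{k=1}^n b_{ik}w_k>\sum_{k=1}^n b_{jk}w_k
\qquad\text{and}\qquad
\prod_{k=1}^n b_{ik}>\prod_{k=1}^n b_{jk},
\]
and $w_i>w_j$ follows from \eqref{eq_EM} or \eqref{eq_GM}, respectively.
\end{proof}

The original proof also starts from a topological sort, and it ends with the
same two inequalities. In between, it uses a matrix $\mathbf{D}$ that depends on
the graph: for $i<j$, the entry $d_{ij}$ is $\alpha$ if a directed walk leads
from $i$ to $j$, and $1$ otherwise. For a triad $i<j<k$, this leaves eight
conceivable patterns $(d_{ij},d_{jk},d_{ik})\in\{1,\alpha\}^3$. One has to see
that only $(\alpha,\alpha,1)$ has inconsistency above $\alpha$, and then exclude
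it by joining two walks. Matrix $\mathbf{C}$ has the single pattern
$(\alpha,\alpha,\alpha)$, so the construction by walks, the inspection of
patterns and the transitivity argument all drop out.

Matrix $\mathbf{C}$ may contain preferences that the data do not support. The
next example illustrates why this is harmless.

\begin{example}
Take four items and the arcs $(1,3)$, $(2,3)$, $(2,4)$. With $\ast$ marking the
missing entries,
\[
\mathbf{A}=\begin{pmatrix}
1&\ast&\alpha&\ast\\
\ast&1&\alpha&\alpha\\
1/\alpha&1/\alpha&1&\ast\\
\ast&1/\alpha&\ast&1
\end{pmatrix},
\qquad
\mathbf{C}=\begin{pmatrix}
1&\alpha&\alpha&\alpha\\
1/\alpha&1&\alpha&\alpha\\
1/\alpha&1/\alpha&1&\alpha\\
1/\alpha&1/\alpha&1/\alpha&1
\end{pmatrix}.
\]
Here $\mathbf{D}$ replaces each $\ast$ by $1$, and its four triads show four
different patterns: $(1,\alpha,\alpha)$, $(1,\alpha,1)$, $(\alpha,1,1)$ and
$(\alpha,1,\alpha)$.

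Neither auxiliary matrix is optimal. The choice $b_{12}=b_{34}=1$,
$b_{14}=\alpha$ gives every triad the least possible inconsistency $1$, and both
methods then yield weights proportional to $(\alpha,\alpha,1,1)$. The arbitrary
preferences of $\mathbf{C}$ for item $1$ over item $2$ and for item $3$ over
item $4$ do not reach the weights, since $\mathbf{C}$ only supplies an upper
bound.
\end{example}

No more elaborate completion could improve this bound in general: if the graph
contains arcs $(i,j)$, $(j,k)$ and $(i,k)$, then $TI_{ijk}=\alpha$ in every
completion.

\section{Conclusions} \label{Sec4}

For acyclic preferences of equal intensity $\alpha>1$, the theorem of
\citet{Csato2024} has a short explanation. The preferences extend to a linear
order, and all triads of a linear order have inconsistency $\alpha$. An optimal
completion does at least as well, which forces the row of a preferred item to
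dominate the row of the item it is preferred to.

Like the original argument, the proof uses neither the connectedness of the
graph nor any stage of the lexicographic minimisation after the first. It
therefore applies to every completion that minimises the largest triad
inconsistency. It does use the equality of the intensities, and arcs of
different strengths, a direction proposed by \citet{Csato2024}, are not covered
here.

\begin{thebibliography}{99}

\bibitem[\'Agoston and Csat\'o(2024)]{AgostonCsato2024}
\'Agoston, K.~Cs. and Csat\'o, L. (2024).
A lexicographically optimal completion for pairwise comparison matrices with
missing entries.
\emph{European Journal of Operational Research}, 314(3):1078--1086.

\bibitem[Boz\'oki et~al.(2010)]{BozokiFulopRonyai2010}
Boz\'oki, S., F\"ul\"op, J., and R\'onyai, L. (2010).
On optimal completion of incomplete pairwise comparison matrices.
\emph{Mathematical and Computer Modelling}, 52(1-2):318--333.

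\bibitem[Crawford and Williams(1985)]{CrawfordWilliams1985}
Crawford, G. and Williams, C. (1985).
A note on the analysis of subjective judgment matrices.
\emph{Journal of Mathematical Psychology}, 29(4):387--405.

\bibitem[Csat\'o(2024)]{Csato2024}
Csat\'o, L. (2024).
How to choose a completion method for pairwise comparison matrices with missing
entries: An axiomatic result.
\emph{International Journal of Approximate Reasoning}, 164:109063.
arXiv:2304.14111.

\bibitem[Csat\'o and Boz\'oki(2026)]{CsatoBozoki2026}
Csat\'o, L. and Boz\'oki, S. (2026).
Incomplete pairwise comparison matrices and their applications.
arXiv:2603.26552.

\bibitem[Csat\'o and R\'onyai(2016)]{CsatoRonyai2016}
Csat\'o, L. and R\'onyai, L. (2016).
Incomplete pairwise comparison matrices and weighting methods.
\emph{Fundamenta Informaticae}, 144(3-4):309--320.

\bibitem[Furtado and Johnson(2026)]{FurtadoJohnson2026}
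Furtado, S. and Johnson, C.~R. (2026).
Rank reversals in efficient vectors for pairwise comparisons.
arXiv:2611.13958.

\bibitem[Koczkodaj and Szwarc(2014)]{KoczkodajSzwarc2014}
Koczkodaj, W.~W. and Szwarc, R. (2014).
On axiomatization of inconsistency indicators for pairwise comparisons.
\emph{Fundamenta Informaticae}, 132(4):485--500.

\bibitem[Ku{\l}akowski(2015)]{Kulakowski2015}
Ku{\l}akowski, K. (2015).
On the properties of the priority deriving procedure in the pairwise comparisons
method.
\emph{Fundamenta Informaticae}, 139(4):403--419.

\bibitem[Ku{\l}akowski et~al.(2019)]{KulakowskiEtAl2019}
Ku{\l}akowski, K., Mazurek, J., Ram\'{\i}k, J., and Soltys, M. (2019).
When is the condition of order preservation met?
\emph{European Journal of Operational Research}, 277(1):248--254.

\bibitem[Saaty(1977)]{Saaty1977}
Saaty, T.~L. (1977).
A scaling method for priorities in hierarchical structures.
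\emph{Journal of Mathematical Psychology}, 15(3):234--281.

\bibitem[Saaty and Vargas(1984)]{SaatyVargas1984}
Saaty, T.~L. and Vargas, L.~G. (1984).
Inconsistency and rank preservation.
\emph{Journal of Mathematical Psychology}, 28(2):205--214.

\end{thebibliography}

\end{document}
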